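\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{Multiscale Inference on Conditional Moment Inequalities\\ without a Minimal Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armstrong and Chan obtained an extreme value limit for a studentized multiscale statistic, assuming exponential moments and windows that hold many more than $(\log n)^4$ observations. This paper removes the lower bound on the window. We derive the null limit law of the same statistic, in any dimension, when the smallest windows hold more than, about, or fewer than $\log n$ observations, and when all boxes are scanned. Second moments suffice, given regularity of the conditional law in the covariate, and the inequality need only bind at one point. For the untruncated statistic the limit is Gumbel with explicit constants, and its scale is a minimal Cram\'er--Lundberg exponent that can differ from the Gaussian value. For median inequalities this gives a test with an analytic critical value and no tuning parameter.
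\end{abstract}

\section{Introduction}

This paper studies a multiscale test of the restriction $E(m(W_i,\theta)|X_i)\ge0$, where $X_i\in\mathbb R^d$. The statistic is the most negative studentized average of $m(W_i,\theta)$ over boxes with sides at least $t_n$. The main theorem of Armstrong and Chan (2016, Theorem 2.1), henceforth AC, gives its extreme value limit when $m$ has conditional exponential moments and $nt_n^d/|\log t_n|^4\to\infty$. The second condition keeps every box within the reach of normal tail approximations. It also leaves the user with a tuning parameter.

We treat all sequences with $0\le nt_n^d\le n^{o(1)}$, which includes the whole range that AC leave out. Three regimes appear. If $nt_n^d/\log n\to\infty$, the limit is Gumbel with the Gaussian scale, though the centering may change. If $nt_n^d/\log n\to0$, and in particular if $t_n=0$, the limit is Gumbel with a scale that depends on the entire conditional law of $m$. In both regimes we find the centering up to $o(1)$. If $nt_n^d/\log n$ has a positive finite limit, a Gumbel law holds for all but countably many values of that limit, and we find the centering up to $O(1)$.

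Exponential moments are replaced by uniformly integrable second moments. The limit is exact whenever the inequality binds somewhere, while AC obtain a bound unless it binds everywhere. In exchange we assume that the conditional law of $m$ varies regularly with $X_i$, since that law now enters the answer.

There are three obstacles. The maximum may be attained on boxes with about $\log n$ observations, where neither the numerator nor the estimated variance is close to its Gaussian counterpart. The associated large deviation problem can have degenerate or multiple minimizers. Finally, when $d\ge2$ and $t_n=0$, boxes of very different aspect ratios contribute equally and cross each other.

We write half the squared statistic as the maximum, over a scalar $b$, of a sum of independent terms. This sum is a parabola in $b$. The logarithmic length of the set where it exceeds a level is therefore a known function of its maximum. Taking expectations gives an Abel equation that links the tail of the studentized statistic to tails of ordinary sums. Inverting it requires no assumption on the minimizers, and covers moderate and large deviations together.

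\subsection{Related Literature}

Other tests of conditional moment inequalities include those of Andrews and Shi (2013), Armstrong (2014) and Chetverikov (2018). The last two use statistics close to the one studied here, with conservative and bootstrap critical values respectively. Both restrict the smallest scale.

After AC, the closest work is Kabluchko and Wang (2014). They find the limit law of the untruncated scan of a one dimensional iid sequence with light tails, standardized by its known variance. They discovered that the dominant windows have either logarithmic or longer polylogarithmic length, and the same distinction appears below. Gaussian noise on a lattice of any dimension is treated by Kabluchko (2011) and Sharpnack and Arias-Castro (2016). K\"onig, Munk and Werner (2020) handle exponential families above a polylogarithmic scale. K\"ohne and Mies (2025) show that Gaussian critical values for a penalized scan can fail when all scales are used. Walther and Perry (2022) give conservative bounds for self-normalized scans of symmetric noise.

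For a single self-normalized sum, Shao (1997) gives logarithmic large deviations and Jing, Shao and Wang (2003) give normal approximations. Su and Zhao (2026) and Wu, Guo and Zhou (2026) prove Gaussian approximations for maxima of many such sums. Those approximations do not reach sums whose length is comparable to the logarithm of their number. We know of no earlier limit law for the statistic of AC in that range.

Several ideas are borrowed. The quadratic representation is the one used by Shao (1997). Integrating over $b$ is related to the method of mixtures of de la Pe\~na, Klass and Lai (2004) and to the sojourn method of Berman (1992). For fixed $b$ the problem concerns maximal segmental sums, studied by Iglehart (1972) and Karlin and Dembo (1992), and in higher dimensions by Jiang (2002) and Chan (2009). The constant $h$ below comes from that theory. The passage from local to global maxima follows the double sum method of Pickands (1969), which also underlies Chan and Lai (2006) and AC.

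\subsection{Notation and Plan for Paper}

Let $L=\log n$ and $\nu_n=nt_n^d$. A box is a set $I(s,t)=\prod_k(s_k,s_k+t_k)$. We write $|B|$ for the volume of a set and $|t|=t_1\cdots t_d$. The relation $a\asymp b$ means that $a/b$ lies between positive constants. The variable $\zeta$ has the Gumbel cdf $\exp(-e^{-y})$.

Section \ref{s:main} states the limit theorems, Section \ref{s:inf} applies them to testing, and Section \ref{s:conc} concludes. The proofs are in the appendices.

\section{Setup and Asymptotic Distribution}\label{s:main}

The data $(X_i,W_i)$, $i\le n$, are iid, $m$ has $d_Y$ components, and $\theta$ is fixed. Let $\hat\cX$ be the convex hull of the $X_i$ and $E_n$ the sample mean. With $0/0=0$, the statistic of AC is
\[
T_{n,j}=\left|\inf_{I(s,t)\subseteq\hat\cX,\ t\ge t_n}
\frac{E_n\,m_j(W_i,\theta)1\{X_i\in I(s,t)\}}{\hat\sigma_{n,j}(s,t)}\right|_-,
\]
where $\hat\sigma_{n,j}^2(s,t)$ is the sample variance, with divisor $n$, of the summands in the numerator.

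Fix $j$ and drop it from the notation. Put $Y_i=-m_j(W_i,\theta)$, and let $F_x$ be the law of $Y_i$ given $X_i=x$. Let $\rho(z)=z-z^2/2$, and for a set $B$ define
\[
V(B)^2=\sum_{X_i\in B}Y_i^2,\quad G(B,b)=\sum_{X_i\in B}\rho(bY_i),\quad
M(B)=\max_{b\ge0}G(B,b)=\frac{(\sum_{X_i\in B}Y_i)_+^2}{2V(B)^2}.
\]
If $M_n$ is the maximum of $M(R)$ over the boxes $R$ used in $T_n$, then
\begin{equation}\label{e:TM}
nT_n^2/2=M_n/(1-2M_n/n).
\end{equation}

For $b>0$, let $S_k$ be a random walk with steps $\rho(bY)$, $Y\sim F_x$. Let $G^{x,b}_s$, $s\ge0$, be the unit rate compound Poisson process with the same steps. Define
\begin{gather*}
\lambda(x,b)=\sup\{\tau\ge0:Ee^{\tau S_1}\le1\},\qquad \lambda_*=\inf_{x,b}\lambda(x,b),\\
\mu(x,b)=E\,S_1e^{\lambda(x,b)S_1},\qquad
h(x,b)=E\big(1-e^{\lambda(x,b)\sup_{k\ge1}S_k}\big)_+,
\end{gather*}
with $h=0$ if $\lambda=\infty$.

\begin{assumption}\label{a:main}~
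\begin{itemize}
\item[a.)] The support $\cX$ of $X_i$ is compact and convex with nonempty interior. The density $f$ of $X_i$ is positive and H\"older continuous on $\cX$.
\item[b.)] The conditional laws satisfy the following.
\begin{itemize}
\item[i.)] Each $F_x$ has positive variance, and $y^2$ is uniformly integrable under $\{F_x\}$.
\item[ii.)] The map $x\mapsto F_x$ is H\"older continuous in the bounded Lipschitz metric.
\item[iii.)] $\sup_xF_x((0,\delta))\to0$ as $\delta\to0$.
\item[iv.)] Whenever $\lambda(x,b)\le1$, the step $S_1$ is not supported on a lattice $a\mathbb Z$.
\end{itemize}
\item[c.)] $E(m_j(W_i,\theta)|X_i=x)\ge0$ on $\cX$, with equality at one or more points.
\item[d.)] $t_n\ge0$ and $\nu_n\le n^{o(1)}$.
\end{itemize}
\end{assumption}

Given (ii), conditions (iii) and (iv) hold if every $F_x$ is atomless. Condition (iv) is vacuous if every $F_x$ is symmetric about zero, because $e^{-z^2/2}\cosh z<1$ for $z\ne0$.

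The centering is determined by
\begin{equation}\label{e:Lambda}
\Lambda_n(u)=\sqrt{\frac L\pi}\int_\cX\int_{[t_n,1]^d}\int_0^\infty
\{\nu h(x,b)\}^{2d}\,P(G^{x,b}_\nu>u)\,\frac{db}b\,\frac{dt}{|t|^2}\,dx,
\qquad \nu=nf(x)|t|.
\end{equation}

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{a:main} holds. Then $0<\lambda_*\le1$, and for large $n$ the equation $\Lambda_n(u_n)=1$ has a solution. Put $\xi_n=nT_n^2/2-u_n$.
\begin{itemize}
\item[a.)] If $\nu_n/L\to0$, then $u_n\sim L/\lambda_*$ and $\lambda_*\xi_n\dto\zeta$.
\item[b.)] If $\nu_n/L\to\infty$, then $u_n\sim L$ and $\xi_n\dto\zeta$.
\item[c.)] For all but countably many $c_0\in(0,\infty)$ there is a $\lambda_0>0$ with the following property. If $\nu_n/L\to c_0$, then $\lambda_0(\xi_n-r_n)\dto\zeta$ for a bounded nonrandom sequence $r_n$.
\item[d.)] In every case $\xi_n$ is tight. Each subsequential limit has cdf $\exp\{-\int e^{-\tau y}\Pi(d\tau)\}$ for a finite nonzero measure $\Pi$ with compact support in $(0,\infty)$.
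\item[e.)] If the assumption holds for every component, then for all real $y_1,\dots,y_{d_Y}$,
\[
P(\xi_{n,j}\le y_j\text{ for all }j)\ge\prod_jP(\xi_{n,j}\le y_j)-o(1).
\]
\end{itemize}
\end{theorem}

Part (e) is the inequality needed for size control. It requires no condition on the correlations between components. Without truncation, the integral over $t$ can be carried out.

\begin{theorem}\label{t:zero}
Suppose that Assumption \ref{a:main} holds with $t_n=0$. Let $\tilde u_n$ solve
\begin{equation}\label{e:zero}
\frac{nL^{3d-5/2}}{(d-1)!\sqrt\pi}\iint_{\lambda(x,b)\le2}
\frac{h(x,b)^{2d}}{\{\lambda(x,b)\mu(x,b)\}^{2d-1}}\,e^{-\lambda(x,b)\tilde u_n}\,\frac{db}b\,f(x)\,dx=1.
\end{equation}
Then $\tilde u_n-u_n\to0$, so that $\lambda_*(nT_n^2/2-\tilde u_n)\dto\zeta$.
\end{theorem}

\begin{corollary}\label{c:ex}
Suppose that Assumption \ref{a:main} holds.
\begin{itemize}
\item[a.)] Let $t_n=0$, let each $F_x$ be symmetric about zero with kurtosis $k(x)$, and let $y^4$ be uniformly integrable. Then $\lambda_*=1$ and
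\[
u_n=L+\Big(3d-\frac72\Big)\log L+\log\frac{3E[1/k(X_i)]}{2\sqrt\pi\,(d-1)!}+o(1).
\]
\item[b.)] Let $t_n=0$ and $Y_i=\sigma(X_i)\varepsilon_i$, with $\sigma>0$ and $\varepsilon_i$ independent of $X_i$. Compute $\lambda(b),\mu(b),h(b)$ from the law of $\varepsilon_i$. If $\lambda(b)$ has a unique minimizer $b_*$, with $\lambda_*<1$ and $\lambda''(b_*)>0$, then
\[
\lambda_*u_n=L+(3d-3)\log L+\log\left\{\frac{h(b_*)^{2d}}{(d-1)!\,\{\lambda_*\mu(b_*)\}^{2d-1}}
\sqrt{\frac{2\lambda_*}{b_*^2\lambda''(b_*)}}\right\}+o(1).
\]
\item[c.)] Let the $F_x$ have mean zero and bounded third absolute moments, and let $\nu_n/L^3\to\infty$. Then, with $c_n=|\cX|/t_n^d$,
\[
u_n=\log c_n+(2d-\tfrac12)\log\log c_n-\log(2\sqrt\pi)+o(1).
\]
\end{itemize}
\end{corollary}

Part (c) is the normalization of AC, written for $nT_n^2/2$. The two theorems therefore agree where their ranges overlap.

\section{Inference}\label{s:inf}

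The critical value of AC cannot simply be reused with small windows. Suppose that $m_j$ has a finite positive conditional third moment at a point where the inequality binds. Since $e^{\rho(z)}=1+z-z^3/3+o(z^3)$, we have $Ee^{S_1}>1$ there for small $b$, so $\lambda_*<1$. If $1\le\nu_n=o(L)$, then $nT_n^2/(2L)\to1/\lambda_*>1$ in probability. On this scale the critical value of AC tends to one, so the test would reject a true null with probability tending to one.

In general $u_n$ depends on unknown features of $F_x$. An exception is the median regression model with censored or missing outcomes, which AC use in their simulations and application. There each $m_j$ takes the values $\pm1/2$.

\begin{theorem}\label{t:med}
Suppose that Assumption \ref{a:main}(a) holds, that each $m_j$ takes values in $\{-1/2,1/2\}$, and that $t_n=0$. Reject when
\[
\max_j\frac{nT_{n,j}^2}2>L+\Big(3d-\frac72\Big)\log L+\log\frac{3d_Y}{2\sqrt\pi\,(d-1)!}-\log(-\log(1-\alpha)).
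\]
The rejection probability is at most $\alpha+o(1)$, uniformly over all conditional laws of $m$ given $X_i$ that satisfy the null. It tends to $\alpha$ if $d_Y=1$ and the inequality binds everywhere.
\end{theorem}

This critical value depends only on $n$, $d$, $d_Y$ and $\alpha$. Its ratio to the critical value of AC with $\nu_n=L^5$, on the same scale, tends to one, and the untruncated statistic is at least as large as theirs. In this sense, dropping the truncation has no first order cost.

\section{Conclusion}\label{s:conc}

The studentized multiscale statistic needs neither a minimal window nor exponential moments to have an extreme value limit. Its constants are then governed by the conditional law of the data. We have not evaluated the bounded shift $r_n$ in Theorem \ref{t:main}(c), identified the joint limit across components, or studied finite sample accuracy. Estimating $u_n$ for general moment functions also remains open.

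\appendix

\section{Tail Approximations for a Single Box}\label{s:A}

Constants $c,C>0$ may change from line to line. They depend only on $d$, the law of $(X_i,Y_i)$, and any fixed offset $y$ of the level, unless a subscript says otherwise.

Let $\cF$ be the weak closure of the set of mixtures of the $F_x$. It is weakly compact. Its members have nonpositive means and variances bounded below, and they satisfy the uniform conditions in (b)(i) and (b)(iii). It follows that $E_F|Y|\ge c$ and $F((-\infty,-c])\ge c$ on $\cF$. We define $\lambda,\mu,h,G_s$ for $(F,b)$ as we did for $(F_x,b)$, and put $\kappa(\tau)=E_Fe^{\tau\rho(bY)}-1$.

Uniformly over $F\in\cF$ and $\tau$ in compact subsets of $(0,\infty)$, Taylor's theorem and uniform integrability give
\begin{equation}\label{e:taylor}
\kappa(\tau)=\tau bE_FY+\tfrac12(\tau^2-\tau)b^2E_FY^2+r .
\end{equation}
Here $r$, $\partial_\tau r$, $\partial_\tau^2r$ and $b\,\partial_br$ are $O(b^2)$ for all $b$ and $o(b^2)$ as $b\to0$. So is $E_F|\rho(bY)|^3e^{\tau\rho(bY)}$.

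Let $\eta\le1$ be a common H\"older exponent for $f$ and $F_x$. For such $\tau$ and bounded $b$, the functions $e^{\tau\rho(by)}$ and $\rho(by)^2e^{\tau\rho(by)}$ are bounded and Lipschitz in $y$. Writing $\kappa_x$ when $F=F_x$, we get
\begin{equation}\label{e:freeze}
|f(x)\kappa_x^{(i)}(\tau)-f(x')\kappa_{x'}^{(i)}(\tau)|\le C\|x-x'\|^\eta,\qquad i=0,2.
\end{equation}

\begin{lemma}\label{l:neg}
For each $\tau>0$ there is a $b(\tau)$ such that $\kappa(\tau)\le-c$ for all $F\in\cF$ and $b\ge b(\tau)$. There is a $\tau_0\in(0,1)$ such that $\kappa(\tau_0)\le-c\min(b^2,1)$ for all $F\in\cF$ and $b>0$.
\end{lemma}

\begin{proof}
We have $\rho\le1/2$, and $\rho(z)\le0$ unless $0<z<2$. Hence $\kappa(\tau)\le e^{\tau/2}F((0,2/b))-c(1-e^{-c\tau b})$, which gives the first claim. For $b\le b(1)$ and $\tau\le1$, use $e^z-1-z\le\min(z^2,2|z|)$ for $z\le1/2$, and split at $|Y|=a$. This gives
\[
\kappa(\tau)\le\tau b^2\big(-\tfrac12E_FY^2+C_a\tau+CE_F[Y^2;|Y|>a]\big).
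\]
Choose $a$ large and then $\tau_0$ small. For $b>b(1)$, convexity gives $\kappa(\tau_0)\le\tau_0\kappa(1)$.
\end{proof}

Thus $\lambda_*\ge\tau_0$. At a point $x_0$ where the inequality binds, (\ref{e:taylor}) gives $\lambda(x_0,b)\to1$ as $b\to0$, so $\lambda_*\le1$.

Consider levels $u\in[L/2,2L/\tau_0]$. Put $A=10d+10/\tau_0$. For a constant $\bar\tau\ge4A$ define
\[
J=J(F,\nu,b)=\max_{1/\bar\tau\le\tau\le\bar\tau}\{\tau u-\nu\kappa(\tau)\},
\]
with maximizer $\hat\tau$. By Lemma \ref{l:neg},
\begin{equation}\label{e:Jlow}
J\ge\tau_0u+c\nu\min(b^2,1).
\end{equation}
Call the triple $(F,\nu,b)$ \emph{active} if $J\le AL$.

\begin{lemma}\label{l:active}
If $\bar\tau$ is large enough, every active triple satisfies
\[
b\le C,\quad \nu b^2\asymp L,\quad |E_FY|\le Cb,\quad \lambda\le2A,\quad 2/\bar\tau\le\hat\tau\le\bar\tau/2,
\]
and $\nu\kappa''\asymp L$ on $[1/\bar\tau,\bar\tau]$. In particular $\nu\kappa'(\hat\tau)=u$.
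\end{lemma}

\begin{proof}
Taking $\tau=4A$ gives $\nu\kappa(4A)\ge AL$. Hence $b\le b(4A)$ and, by (\ref{e:taylor}), $\nu b^2\ge cL$. Taking $\tau=\tau_0$ gives $\nu b^2\le CL$ and then, by (\ref{e:taylor}), $\nu b|E_FY|\le CL$. Also $J\ge u\min(\lambda,\bar\tau)$, so $\lambda\le2A$.

Next we show that $E_F\rho_+(bY)^2\ge cb^2$. For small $b$, the bounds $|E_FY|\le Cb$ and $E_F|Y|\ge c$ give $E_FY_+\ge c$, hence $E_F[Y^2;0<Y\le1/b]\ge c$, which suffices. For $b$ bounded below, $\kappa(4A)\ge c$ gives $E_F\rho_+(bY)\ge c$.

Consequently $\nu\kappa''\ge cL$ on $(0,\infty)$, while $\nu|\kappa'(0)|\le CL$. The maximizer $\tau$ of $\tau u-\nu\kappa(\tau)$ over $(0,\infty)$ is therefore at most $C$. The maximum lies between $\tau_0u$ and $\tau(u+\nu|\kappa'(0)|)$, so $\tau\ge c$. These constants do not involve $\bar\tau$, which can now be chosen. The upper bound on $\kappa''$ comes from (\ref{e:taylor}).
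\end{proof}

By strong concavity, if we replace $\nu$ by $(1+\delta)\nu$ and $u$ by $u+w$ in an active triple, then $J$ becomes
\begin{equation}\label{e:pert}
J-\delta\nu\kappa(\hat\tau)+\hat\tau w+O(\delta^2L+w^2/L).
\end{equation}

\begin{lemma}\label{l:tail}
For an active triple put $\varsigma^2=\nu\kappa''(\hat\tau)$.

{\rm(a)} $P(G_\nu>u+w)\le CL^{-1/2}e^{-J-\hat\tau w}$ for all real $w$, and $P(G_\nu>u)\ge cL^{-1/2}e^{-J}$ for large $n$.

{\rm(b)} Suppose that $b\to0$, or that $(F,b)$ tends to a limit with $b>0$ at which $\rho(bY)$ is not supported on a lattice $a\mathbb Z$. Then, uniformly for bounded $w$,
\[
P(G_\nu>u+w)\sim e^{-J-\hat\tau w}/(\hat\tau\varsigma\sqrt{2\pi}).
\]
\end{lemma}

\begin{proof}
Define $Q$ by $dP/dQ=e^{-J-\hat\tau(G_\nu-u)}$. Under $Q$, the variable $G_\nu$ is compound Poisson with mean $u$ and variance $\varsigma^2\asymp L$. By the Berry--Esseen theorem and infinite divisibility, its cdf is within
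\[
C\varsigma^{-3}\nu E_F|\rho(bY)|^3e^{\hat\tau\rho(bY)}=O(L^{-1/2})
\]
of the matching normal cdf. So each unit interval has $Q$-probability at most $CL^{-1/2}$, and $(u,u+C']$ has $Q$-probability at least $L^{-1/2}$ for large $C'$. This proves (a).

For (b) it now suffices to show that $\varsigma\sqrt{2\pi}\,Q(G_\nu-u\in\cdot)$ tends vaguely to Lebesgue measure. If $b\to0$, the Berry--Esseen error is $o(L^{-1/2})$, and this follows. In the other case $\nu\asymp L$, and
\[
|E_Qe^{izG_\nu}|=\exp\big(-\nu E_F[(1-\cos z\rho(bY))e^{\hat\tau\rho(bY)}]\big)\le e^{-c_aLz^2}
\]
for $|z|\le a$, each fixed $a$, and large $n$. The central limit theorem, Fourier inversion and dominated convergence give convergence against integrable test functions with compactly supported Fourier transform. This implies vague convergence (Breiman 1968, Chapter 10).
\end{proof}

\begin{lemma}\label{l:h}
Let $(F,b)$ belong to an active triple, and put $\cH(s)=E\exp(\lambda\sup_{r\le s}G_r)$. Then $hs\le\cH(s)\le hs+2$. On such pairs $h$ is continuous, $h\asymp b^2$, and $h\sim\lambda^2b^2E_FY^2/2$ as $b\to0$.
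\end{lemma}

\begin{proof}
Let $a_N=E\exp(\lambda\max_{0\le k\le N}S_k)$. Since $Ee^{\lambda S_1}=1$,
\[
a_N-a_{N-1}=E\big(1-e^{\lambda\max_{1\le k\le N}S_k}\big)_+\to h .
\]
Hence $\cH(s)/s\to h$. Next, with $dP^*=e^{\lambda G_s}dP$,
\[
2\cH(s)-\cH(2s)=E^*\min\Big(\sup_{r\le s}e^{\lambda(G_{s-r}-G_s)},\ \sup_{r\le s}e^{\lambda(G_{s+r}-G_s)}\Big).
\]
Under $P^*$ these are suprema of independent positive martingales started at one. By Doob's inequality the right side lies between $0$ and $1+\int_1^\infty z^{-2}dz=2$. Repeated doubling of $s$ gives $hs\le\cH(s)\le hs+2$.

Along subsequences, the process $\lambda G_{s/b^2}$ converges weakly. If $b$ has a positive limit, the limit process is compound Poisson. Its constant $h$ is positive because the walk has negative drift. If $b\to0$, apply the Lindeberg invariance principle to the sums of $bY_i$ and the weak law to the sums of $b^2Y_i^2$. The limit is Brownian motion with variance rate $a=\lim\lambda^2E_FY^2$. Its drift is $-a/2$, by (\ref{e:taylor}) and $\kappa(\lambda)=0$. For this process the law of the maximum gives $\cH(s)\sim as/2$.

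In both cases $E\exp(2\lambda\sup_{r\le s/b^2}G_r)\le C_s$ by Doob's inequality, so $\cH(s/b^2)$ converges. It differs from $sh/b^2$ by at most $2$. Letting $s\to\infty$ proves the remaining claims.
\end{proof}

\begin{lemma}\label{l:nu}
If $\lambda u>AL/2$, then $J>AL/2$ for every $\nu$. Otherwise the triple with $\nu^*=u/\mu$ is active with $J=\lambda u$. In that case, for each fixed $k$ and uniformly in $(F,b)$,
\[
\int_{\rm active}\nu^ke^{-J}d\nu\sim(\nu^*)^{k+1}\sqrt{2\pi}\,\varsigma(\nu^*)\,u^{-1}e^{-\lambda u},
\]
and the integral concentrates on $\nu\sim\nu^*$. For $k=-2$ it is of exact order $b^2L^{-3/2}e^{-\lambda u}$.
\end{lemma}

\begin{proof}
We have $J\ge u\min(\lambda,\bar\tau)$, and in the second case $\hat\tau=\lambda$ at $\nu^*$. The function $J$ is convex in $\nu$. On the active interval, $\partial_\nu J=-\kappa(\hat\tau)$ and $\nu^2\partial_\nu^2J=u^2/\varsigma^2\asymp L$. Also $\varsigma(\nu)\sim\varsigma(\nu^*)$ when $\nu\sim\nu^*$. Laplace's method gives the result.
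\end{proof}

Inactive values of $b$ form an unbounded set, and we control them as follows. If $\sum_i\rho_+(bY_i)>2$, then $\sum_{i\ne k}\rho_+(bY_i)\rho_+(bY_k)\ge1$. For a Poisson$(\nu)$ sample from $F$ we therefore have
\begin{equation}\label{e:two}
\int_0^\infty P\Big(\sum_i\rho_+(bY_i)>2\Big)^{1/2}\frac{db}b\le\nu\int_0^\infty E_F\rho_+(bY)\frac{db}b\le\nu .
\end{equation}

Identify the box $I(x,t)$ with $(x,t)$, and let $d\omega=L^{2d}|t|^{-2}dt\,dx$. Call $(F_x,\nu,b)$ \emph{feasible} if $\nu\ge\nu_nf(x)$. Call a sequence of triples $(F_x,\nu,b)$ \emph{dominant} if $\nu\ge(1-o(1))\nu_nf(x)$ and $J\le(1+o(1))L$ at the level $u_n$.

\begin{lemma}\label{l:un}
For large $n$ the root $u_n$ exists, and $(1-o(1))L\le u_n\le(1+o(1))L/\tau_0$. The following hold at $u=u_n$.

{\rm(a)} With $J=J(F_x,nf(x)|t|,b)$ and the domain of (\ref{e:Lambda}),
\begin{equation}\label{e:mass}
\iint_{\rm active}e^{-J}\frac{db}b\,d\omega\asymp1,
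\end{equation}
and the part where $J>L+\sqrt L$ tends to zero.

{\rm(b)} $J\ge(1-o(1))L$ for all feasible triples, and for all $F\in\cF$ when $\nu/L\to\infty$.

{\rm(c)} The conclusion of Lemma \ref{l:tail}(b) holds along dominant sequences.

{\rm(d)} If $\nu_n/L\to0$ then $L/u_n\to\lambda_*$, and if $\nu_n/L\to\infty$ then $L/u_n\to1$. In both cases dominant sequences satisfy $\nu\kappa(\hat\tau)=o(L)$, $\hat\tau u\sim L$ and $\hat\tau-\lambda\to0$.
\end{lemma}

\begin{proof}
For inactive triples $P(G_\nu>u)\le n^{-A}$. By (\ref{e:two}) and $h\le1$, they contribute at most $C\sqrt L\,n^{2d+1-A/2}=o(1)$ to $\Lambda_n(u)$. By Lemmas \ref{l:tail}(a) and \ref{l:h}, the active part is of the same order as the integral in (\ref{e:mass}).

Active triples have $\nu\ge cL$, and for each box their values of $\log b$ lie in an interval of bounded length. The active set thus has measure at most $nL^C$. With (\ref{e:Jlow}) this gives $\Lambda_n(u)\le nL^Ce^{-\tau_0u}+o(1)$.

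Now take a feasible triple with $\nu\le n^{o(1)}$ and $J\le AL/2$, represented by a cube. Move $x$ by at most $\nu^{-1/\eta}$, and increase $b$ and each side by factors of at most $1+1/L$. By (\ref{e:taylor}) and (\ref{e:freeze}), $J$ changes by $O(1)$. Since $\cX$ is convex, this shows that
\begin{equation}\label{e:low}
\Lambda_n(u)\ge n^{1-o(1)}e^{-J}.
\end{equation}
At $x_0$, take $\nu=\max(L^2,\nu_nf(x_0))$ and $b^2=2u/(\nu E_{F_{x_0}}Y^2)$. Then $J\sim u$ by (\ref{e:taylor}), so $\Lambda_n(u)\ge n^{1-o(1)}e^{-u}$.

The function $\Lambda_n$ is nonincreasing. It is continuous on our range of levels, because $G_\nu$ equals $u$ for at most two values of $b$. This proves the existence of $u_n$, its bounds and (a). In particular, dominant sequences exist.

If $\nu/L\to\infty$, active triples have $b\to0$. So for every $F$,
\begin{equation}\label{e:heavy}
J\ge u-\nu\kappa(1)\ge u-o(L).
\end{equation}
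Together with (\ref{e:low}) for $\nu\le L^2$, this gives (b).

Along a dominant sequence, $\lambda\le J/u\le1+o(1)$. Any limit point $(x,b)$ with $b>0$ therefore has $\lambda(x,b)\le1$, and Assumption \ref{a:main}(b)(iv) gives (c).

For (d), the limit $L/u_n\to1$ follows from (\ref{e:heavy}). Suppose that $\nu_n/L\to0$. Since $J\ge\lambda_*u$, we have $\lambda_*u\le(1+o(1))L$. For fixed $(x,b)$ with $\lambda\le2$, the triple with $\nu=u/\mu$ is eventually feasible, so $\lambda u\ge(1-o(1))L$. Hence $L/u_n\to\lambda_*$.

In either case, (b) still applies when $\nu$ in a dominant sequence is multiplied by $1\pm\delta$ for a small fixed $\delta$. By (\ref{e:pert}), $\nu|\kappa(\hat\tau)|\le C\delta L+o(L)$, so $\nu\kappa(\hat\tau)=o(L)$. Then $\hat\tau u=J+\nu\kappa(\hat\tau)\sim L$. Finally, $\nu\kappa'(\hat\tau)=u$ and $\nu\kappa''=O(L)$, so $\kappa$ has a root within $o(1)$ of $\hat\tau$.
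\end{proof}

\section{Maxima over Nearby Boxes}\label{s:B}

From now on $u=u_n$. The sample size is Poisson with mean $n$ unless stated otherwise, so disjoint sets carry independent observations. For a set $B$, let $\nu(B)=nP(X_i\in B)$, let $F_B$ be the law of $Y_i$ given $X_i\in B$, and let $J(B,b)=J(F_B,\nu(B),b)$. Put
\[
p(B)=n^{-3}+\int_{\rm active}e^{-J(B,b)}\frac{db}b .
\]

A \emph{cell of size $K$} is a family $\cC$ of boxes $R$ with $R^-\subseteq R\subseteq R^+$. Here $R^-\subseteq\cX$ is a box with sides $t_k$, and $R^+$ is obtained by moving each face perpendicular to axis $k$ outward by at most $Kt_k/L$. We keep $K$ fixed as $n\to\infty$. Write $p_\cC=p(R^-)$ and
\[
M_\cC=\max_{R\in\cC}M(R),\qquad Z(b)=\max_{R\in\cC}G(R\setminus R^-,b),\qquad G_\cC(b)=G(R^-,b)+Z(b).
\]
The two terms of $G_\cC(b)$ are independent. The symbols $J$ and $\hat\tau$, and the word active, refer to $R^-$.

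\begin{lemma}\label{l:abel}
For $z>0$ let $\ell(z)=\int1\{G_\cC(b)>z\}\,db/b$. Let $\ell^\circ(z)$ be the same integral restricted to $b^2V(R^+\setminus R^-)^2\le L^{1/4}$. Put $g(z)=2\,{\rm arsinh}\sqrt{(M_\cC-z)_+/z}$. Then
\[
\ell(z)\ge g(z),\qquad \ell^\circ(z)\le g(z)+L^{1/4}z^{-1}1\{M_\cC>z\}.
\]
\end{lemma}

\begin{proof}
If $M(R)>z$, then $G(R,b)=M(R)-\frac12\{bV(R)-\sqrt{2M(R)}\}^2$. So $G(R,b)>z$ exactly when $bV(R)$ lies between the numbers $\sqrt{2M(R)}\pm\sqrt{2(M(R)-z)}$. Their product is $2z$, so these intervals increase with $M(R)$.

Let $(a_-,a_+)$ be the interval of a maximizing box. Then $\log(a_+/a_-)=g(z)$, which proves the first bound. Every $b$ counted in $\ell^\circ$ satisfies $a_-^2\le b^2V(R^+)^2\le a_+^2+L^{1/4}$. As $a_+^2\ge2z$, the second bound follows.
\end{proof}

We use the inequality of Cairoli (1970): an $N$-parameter martingale $\mathcal M$ with respect to a commuting filtration satisfies $E\sup\mathcal M^2\le4^NE\mathcal M_{\rm end}^2$. The observations in $R\setminus R^-$, indexed by the $2d$ face displacements, generate such a filtration.

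\begin{lemma}\label{l:cell}
For active $b$, $Ee^{2\bar\tau Z(b)_+}\le C_K$. Put $\phi(w)=\max(e^{-cw},e^{-\bar\tau w})$. If $u+w\ge2$, then
\[
\int_{\rm inactive}P(G_\cC(b)>u+w)\frac{db}b\le C_Kn^{-9}\phi(w),\qquad
E\ell(u+w)\le C_KL^{-1/2}p_\cC\,\phi(w).
\]
If $u+w\ge3$, then $P(M_\cC>u+w)\le C_Kp_\cC\,\phi(w)$.
\end{lemma}

\begin{proof}
Let $\tilde G(R)$ be $G(R\setminus R^-,b)$ minus its mean, which is nonpositive. By Jensen's inequality, $e^{\tau\tilde G(R)/2}$ is at most the conditional mean of $e^{\tau\tilde G(R^+)/2}$ given the observations in $R\setminus R^-$. Apply Cairoli's inequality and the bound $e^{\tau\rho(z)}-1-\tau\rho(z)\le Cz^2$. For $b>1$, use instead that $Z(b)$ is at most half the number of observations in $R^+\setminus R^-$. For $\tau\le2\bar\tau$ we obtain, with (\ref{e:Jlow}),
\[
Ee^{\tau Z(b)_+}\le4^{2d}\exp\{C\nu(R^+\setminus R^-)\min(b^2,1)\}\le4^{2d}e^{C_KJ/L}.
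\]
This is the first claim.

For inactive $b$, Markov's inequality now gives $P(G_\cC(b)>u+w)\le C_Kn^{-A}e^{-\hat\tau w}$. Bound one square root of the probability in this way and the other by (\ref{e:two}), applied to $R^+$. Since $A\ge20$, the second claim follows. For active $b$, condition on $Z(b)$ and use Lemma \ref{l:tail}(a), which gives the third. Finally, $M_\cC>z\ge3$ implies $\ell(z-1)\ge z^{-1/2}$ by Lemma \ref{l:abel}. This gives the last claim after decreasing $c$.
\end{proof}

Fix $\epsilon\in(0,1/(4d))$ and $\gamma\in(0,\eta\epsilon)$. A cell is \emph{short} if the sides of $R^+$ are at most $n^{-\epsilon}$, and \emph{light} if $n|R^+|\le n^\gamma$. For a short light cell, (\ref{e:freeze}) shows that
\begin{equation}\label{e:freeze2}
\nu(B)\kappa^{(i)}_{F_B}(\tau)=n|B|f(x)\kappa^{(i)}_x(\tau)+o(1),\qquad i=0,2,
\end{equation}
for bounded $b$, all $B\subseteq R^+\cap\cX$ and all $x\in R^+\cap\cX$. For fixed $y$, let $\cE_\cC=\{M_\cC>u+y\}$.

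\begin{lemma}\label{l:pair}
For short light cells $\cC,\cC'$ of size one, put
\[
D=L\max\big\{|R^-\setminus R'^+|/|R^-|,\ |R'^-\setminus R^+|/|R'^-|\big\}.
\]
Then $P(\cE_\cC\cap\cE_{\cC'})\le C(p_\cC+p_{\cC'})e^{-c_1D}$ for large $n$, where $C$ and $c_1\in(0,1)$ do not depend on $\epsilon$ or $\gamma$.
\end{lemma}

\begin{proof}
Assume that the first term attains the maximum. Choose $B\subseteq R^-\setminus R'^+$ with $|B|=D|R^-|/(2L)$. On $\cE_\cC$ we have $\ell(u+y-1)\ge cL^{-1/2}$. Inactive values of $b$ contribute $O(n^{-9})$ to the mean of $\ell$. This is harmless, because $p_\cC e^{-D}\ge n^{-4}$. We may thus assume that there is a smallest active value $b_0$.

The event $\Omega=\{G(B,b_0)>0\}$ is independent of $\cE_{\cC'}$. By Lemma \ref{l:neg}, its probability is at most $Ee^{\tau_0G(B,b_0)}\le e^{-cD}$. So $P(\Omega\cap\cE_{\cC'})\le Cp_{\cC'}e^{-cD}$.

Outside $\Omega$ we have $G(B,b)\le0$ for all active $b$, since $G(B,b)/b$ is nonincreasing. For such $b$, tilt the observations in $R^-$ as in Lemma \ref{l:tail}. By (\ref{e:freeze2}), $G(R^-\setminus B,b)$ has $Q$-variance of order $L$, so it gives each unit interval probability at most $CL^{-1/2}$. Conditioning on all other observations yields
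\[
P\{G_\cC(b)>u+y-1,\ G(B,b)\le0\}\le CL^{-1/2}e^{-J}\,Q\{G(B,b)\le0\}.
\]
For a small fixed $\delta$, (\ref{e:freeze2}) and Lemma \ref{l:active} bound the last probability by
\[
E_Qe^{-\delta G(B,b)}\le\exp\Big\{\frac D{2L}(-\delta u+C\delta^2L)+o(1)\Big\}\le Ce^{-cD}.
\]
Integrating over $b$ gives $P(\cE_\cC\setminus\Omega)\le Cp_\cC e^{-cD}$.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:C}

By (\ref{e:TM}), it suffices to prove the theorem with $M_n-u_n$ in place of $\xi_n$. Fix a small $\epsilon$, a large integer $K$, and $0<\gamma<\min(\eta\epsilon,c_1/(10d))$. Call a box \emph{admitted} if it lies in $\cX$ and its sides are at least $t_n$.

Represent an interval $(l,r)$ as a point in the half plane $l<r$. Take the dyadic grid, translated by a vector in $[0,1]^2$ to be chosen in Section \ref{s:double}. Tile the half plane by the maximal dyadic squares whose side is at most $K/L$ times the minimum of $r-l$ on the square. By maximality, the side is at least $K(r-l)/(4L)$ throughout the square.

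A product of $d$ such squares is a \emph{large cell}, of size $K$. Dividing each edge into $K$ equal parts splits it into \emph{small cells} $\cS$, of size one and with $\omega(\cS)\asymp1$. Keep the large cells that contain an admitted box with $n|R|\ge1$. Delete all boxes that are not admitted, and discard empty cells. A cell that loses a box is called \emph{cut}. At most $nL^C$ small cells remain.

Partition $\mathbb R^d$ into cubic \emph{blocks} of side $n^{-\epsilon/2}$. A block is \emph{interior} if it and all its neighbors lie in $\cX$. A large cell, and each small cell in it, is \emph{regular} if the large cell is short and light and its $R^+$ lies in an interior block.

With probability tending to one, every block inside $\cX$ contains an observation. Each point of an interior block then has an observation in each of its $2^d$ orthants, and so belongs to $\hat\cX$. On this event $M_n$ lies between the maximum over regular cells and the maximum over all admitted boxes.

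To return to the fixed sample size, consider an event determined by the observations in a set of probability $q$, and let $N$ be their number. Its probability for sample size $n$ is obtained by weighting the Poisson model by
\begin{equation}\label{e:LR}
\psi(N),\qquad \psi(k)=P\{{\rm Poisson}(n-nq)=n-k\}\big/P\{{\rm Poisson}(n)=n\}.
\end{equation}
By Stirling's formula, $\psi\le C\sqrt n$ always, and $\psi\le2$ for $q\le1/2$ and large $n$. If $q\to0$, then $\psi\le1+o(1)$, and $\psi(k)\to1$ uniformly for $|k-nq|\le q^{1/4}\sqrt n$.

\subsection{Irregular Boxes}\label{s:irr}

\begin{lemma}\label{l:irr}
In either sampling model, the probability that an admitted box outside the regular cells has $M(R)>u+y$ is at most $C\epsilon+o(1)$. The same bound holds for the parts of (\ref{e:mass}) and of $\Lambda_n(u)$ outside the regular cells.
\end{lemma}

\begin{proof}
Round a box with $n|R|<1$ outward to the grid $n^{-1}\mathbb Z^d$. This gives one of at most $Cn^{2d}$ boxes of volume at most $C/n$. With probability tending to one, none of them holds $L/2$ observations. Since $\rho\le1/2$, such boxes can be ignored. Their triples are inactive.

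There are at most $n^{1-\gamma+o(1)}$ small cells in large cells that are not light. There are at most $n^{1-\epsilon/2+o(1)}$ in large cells that are short and light but not regular. Indeed, their lower corners lie within $n^{-\epsilon}$ of a block boundary or within $Cn^{-\epsilon/2}$ of the boundary of $\cX$. In both classes $p_\cS\le n^{-1+o(1)}$, by Lemma \ref{l:un}(b), (\ref{e:freeze2}) and (\ref{e:pert}). Lemma \ref{l:cell} shows that they are negligible. The same count applies to (\ref{e:mass}).

It remains to treat light cells that are not short. They exist only if $d\ge2$. Their boxes have a side, say the $k$th, of length at most $n^{-1/d-c}$. So we may assume that $t_n\le n^{-1/d-c}$. Put $\lambda'_x=\min(\lambda(x,b),\bar\tau)$ and
\[
\Xi=nL^{3d-5/2}\int_\cX\int_0^{b(4A)}b^2e^{-\lambda'_xu}\frac{db}b\,dx .
\]

First we show that $\Xi\le C$. The part where $\lambda u>AL/2$ is $o(1)$. So is the part where $b<n^{-1/5}$, since $\lambda u\ge(1-o(1))L$ by Lemmas \ref{l:nu} and \ref{l:un}(b). For the rest, change variables in (\ref{e:mass}) by
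\begin{equation}\label{e:cv}
\frac{dt}{|t|^2}=nf(x)\frac{d\nu}{\nu^2}\prod_{i\ne k}\frac{dt_i}{t_i}.
\end{equation}
Active values of $\nu$ lie in $[cL,\sqrt n]$. For these, the last product integrates to at least $cL^{d-1}$, because $t_n\le n^{-1/d-c}$. Lemma \ref{l:nu} and (\ref{e:mass}) give $\Xi\le C$.

If some $t_i$ exceeds $n^{-\epsilon}/2$, the same product integrates to at most $C\epsilon L^{d-1}$. So this class contributes at most $C\epsilon\,\Xi+o(1)$ to (\ref{e:mass}).

For the probability we must allow for the variation of $F_x$ along a long box. A small cell remains a cell of size three when the faces of $R^-$ are moved inward by up to $1/L$ of the corresponding sides. Average Lemma \ref{l:cell} over these moves. The resulting sets of boxes have bounded overlap. The probability is therefore at most $C\int p\,d\omega$, taken over boxes in $\cX$ with $1/2\le n|R|\le n^\gamma$ and some side above $n^{-\epsilon}/2$.

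Let $\Gamma$ be the lower face of such a box perpendicular to its thin direction $k$. Let $F_\Gamma$ be the $f$-weighted average of $F_x$ over $\Gamma$, with exponent $\lambda_\Gamma$. By (\ref{e:freeze}), for bounded $b$,
\[
J(R,b)=J\Big(F_\Gamma,\ nt_k\int_\Gamma f,\ b\Big)+o(1).
\]
Terms with $\lambda_\Gamma u>AL/2$ are negligible. For the others, integrating over $t_k$ by Lemma \ref{l:nu} leaves at most
\[
CnL^{2d-3/2}\,b^2e^{-\lambda_\Gamma u}\,\frac{db}b\,dx\prod_{i\ne k}\frac{dt_i}{t_i}.
\]

If $\lambda'_x\le\lambda_\Gamma$, then $\kappa_x(\lambda_\Gamma)\le Cb^2(\lambda_\Gamma-\lambda'_x)$ by (\ref{e:taylor}). If $\lambda'_x>\lambda_\Gamma$, convexity on $[\tau_0,\lambda'_x]$ and Lemma \ref{l:neg} give $\kappa_x(\lambda_\Gamma)\le-cb^2(\lambda'_x-\lambda_\Gamma)$. But $\int_\Gamma f(x)\kappa_x(\lambda_\Gamma)=0$. Hence $\lambda_\Gamma$ is at least an average of $\lambda'_x$ over $\Gamma$, with weights bounded above and below. By Jensen's inequality, $e^{-\lambda_\Gamma u}$ is at most $C$ times the plain average of $e^{-\lambda'_xu}$ over $\Gamma$. Integrating over the position of the box and its other sides gives $C\epsilon\,\Xi+o(1)$.

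These union bounds transfer to the fixed sample size by (\ref{e:LR}), at the cost of a factor $2$. The exceptions are the at most $L^C$ cells with $P(X_i\in R^+)>1/2$, and each of them contributes at most $n^{-1/2+o(1)}$.
\end{proof}

\subsection{The Double Sum and the Poisson Limit}\label{s:double}

All cells are now regular. By (\ref{e:freeze2}) and (\ref{e:pert}), moving faces by $O(t_k/L)$ changes $p(R)$ by a bounded factor. Every small cell, cut or not, is within such moves of a set of admitted boxes with $\omega$-measure of order one. So (\ref{e:mass}), Lemma \ref{l:un}(b) and Lemma \ref{l:irr} give, for small $\epsilon$,
\begin{equation}\label{e:sum}
\sum_\cS p_\cS\asymp1,\qquad \max_\cS p_\cS\le n^{-1+o(1)}.
\end{equation}

\begin{lemma}\label{l:double}
The translation of the grid can be chosen so that $\sum P(\cE_\cS\cap\cE_{\cS'})\le C/K+o(1)$. The sum is over small cells in the same block but in different large cells.
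\end{lemma}

\begin{proof}
Let $B=R^+\cap R'^+$. Suppose first that $n|B|\le1$. For fixed $\delta>0$, the probability that $B$ holds more than $\delta L$ observations is smaller than any power of $n$. Otherwise, deleting them lowers each maximum by at most $\delta L/2$. The two maxima after deletion are independent. Each has the law of the original maximum given that $B$ holds no observation, an event of probability at least $c$. Lemma \ref{l:cell} and (\ref{e:sum}), with $\delta$ arbitrary, give $P(\cE_\cS\cap\cE_{\cS'})\le n^{-2+o(1)}$. There are at most $n^{2-d\epsilon/2+o(1)}$ pairs in a common block, so these pairs contribute $o(1)$.

If $n|B|>1$, lightness forces corresponding sides of the two boxes to agree within a factor $n^\gamma$. Each $\cS$ has at most $n^{d\gamma+o(1)}$ such partners. By Lemma \ref{l:pair} and $d\gamma<c_1/10$, those with $D>L/10$ contribute $o(1)$.

If $D\le z\le L/10$, corresponding faces are within $C(1+z)t_k/L$ of each other. Each $\cS$ has at most $C(1+z)^{2d}$ such partners. Let $e(R)$ be the least distance from a face coordinate of $R$ to the ends of its range in the large cell, in units of $t_k/L$. A partner in another large cell has $e(R)\le C(1+D)$ for $R\in\cS$. So these pairs contribute at most $C\int p\,e^{-ce(R)}d\omega$.

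The integral may be taken over admitted boxes with sides at most $2n^{-\epsilon}$ and $1/2\le n|R|\le2n^\gamma$. This set does not depend on the translation, and $\int p\,d\omega\le C$ on it. The cell boundaries around $R$ lie on a dyadic grid of mesh at least $Kt_k/(4L)$. Under a uniform random translation, the mean of $e^{-ce(R)}$ is therefore at most $C/K$. Some translation does at least as well as the average.
\end{proof}

For a block $U$, let $\cE_U$ be the union of the events $\cE_\cC$ over its regular large cells. In the Poisson model these events are independent, and $\max_UP(\cE_U)\le n^{-d\epsilon/2+o(1)}$.

Apply (\ref{e:LR}) to a union of a fixed number of blocks, so that $q\asymp n^{-d\epsilon/2}$. By Bernstein's inequality, $|N-nq|>q^{1/4}\sqrt n$ has probability smaller than any power of $n$. The factorial moments of $\sum_U1(\cE_U)$ thus agree in the two models up to $o(1)$. By the method of moments, in both models,
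\begin{equation}\label{e:pois}
P(\text{no }\cE_U\text{ occurs})=\exp\Big\{-\sum_UP(\cE_U)\Big\}+o(1).
\end{equation}
Define the measure $N_n=\sum_\cC P(M_\cC-u\in\cdot)$, summing over regular large cells in the Poisson model. Bonferroni's inequalities and Lemmas \ref{l:irr} and \ref{l:double} give, for the fixed sample size,
\begin{equation}\label{e:global}
P(M_n\le u+y)=\exp\{-N_n(y,\infty)\}+O(\epsilon+1/K)+o(1).
\end{equation}

\subsection{Abel Inversion}

Suppose that $J(R^-,b)\le L+\sqrt L$. By (\ref{e:freeze2}), the corresponding triples $(F_x,\nu,b)$ form a dominant sequence, and $F_{R^-}$ has the same limit points as $F_x$. So Lemma \ref{l:tail}(b) applies to $G(R^-,b)$. Condition on $Z(b)$, and use Lemmas \ref{l:tail}(a) and \ref{l:cell} for uniform integrability. This gives, uniformly,
\[
P(G_\cC(b)>u+y)=P(G(R^-,b)>u)\big\{e^{-\hat\tau y}Ee^{\hat\tau Z(b)}+o(1)\big\}.
\]
Let $\Pi_n$ be the image under $(\cC,b)\mapsto\hat\tau$ of the measure
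\begin{equation}\label{e:Pi}
\sqrt{\hat\tau u/\pi}\ P(G(R^-,b)>u)\,Ee^{\hat\tau Z(b)}\,1\{J\le L+\sqrt L\}\,\frac{db}b .
\end{equation}
Its mass is at most $C_K$. Other active values of $b$ contribute at most $C_KnL^Ce^{-L-\sqrt L}=o(1)$ to the next sum, and inactive values are covered by Lemma \ref{l:cell}. Hence
\[
\frac{\sqrt u}2\sum_\cC E\ell(u+y)=\int\frac{\sqrt\pi}{2\sqrt\tau}e^{-\tau y}\,\Pi_n(d\tau)+o(1).
\]

We evaluate the left side in a second way. For active $b$, the event $b^2V(R^+\setminus R^-)^2>L^{1/4}$ has probability at most $C_KL^{-1/4}$, and it is independent of $G(R^-,b)$. Lemmas \ref{l:tail}(a) and \ref{l:cell} and the Cauchy--Schwarz inequality give
\[
E\{\ell(u+y)-\ell^\circ(u+y)\}\le C_KL^{-5/8}p_\cC .
\]
By Lemma \ref{l:abel} we may therefore replace $\ell$ by $g$. Also $N_n(w,\infty)\le C\phi(w)$ for $u+w\ge3$, by Lemma \ref{l:cell} and (\ref{e:sum}). Expanding arsinh shows that the left side equals $\int(w-y)_+^{1/2}N_n(dw)+o(1)$.

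Every joint vague limit point $(N,\Pi)$ of $(N_n,\Pi_n)$ thus satisfies
\[
\int(w-y)_+^{1/2}N(dw)=\int\frac{\sqrt\pi}{2\sqrt\tau}e^{-\tau y}\,\Pi(d\tau)\qquad\text{for all }y.
\]
Multiply by $(y-z)^{-1/2}$ and integrate over $y>z$. This gives $\int(w-z)_+N(dw)=\int\tau^{-1}e^{-\tau z}\Pi(d\tau)$. Differentiating in $z$, we conclude that
\begin{equation}\label{e:inv}
N_n(y,\infty)=\int e^{-\tau y}\,\Pi_n(d\tau)+o(1).
\end{equation}

\subsection{Completion of the Proof}

\begin{proof}[Proof of (d)]
We bound the mass of $\Pi_n$, which is $N_n(0,\infty)+o(1)$, by constants free of $K$ and $\epsilon$. The upper bound was noted above.

For the lower bound take $y=0$. The derivation of (\ref{e:inv}) applies equally to small cells. For them $\sqrt u\sum_\cS E\ell(u)\ge c$, by (\ref{e:sum}) and Lemma \ref{l:tail}(a) applied to one box in each cell. Hence $\sum_\cS P(\cE_\cS)\ge c$. Lemma \ref{l:pair} and the count of partners in Lemma \ref{l:double} give
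\[
\sum_\cC\sum_{\cS,\cS'\subseteq\cC}P(\cE_\cS\cap\cE_{\cS'})\le C .
\]
By the Cauchy--Schwarz inequality, $\sum_\cC P(\cE_\cC)\ge c^2/C$.

The measures $\Pi_n$ thus lie in a weakly compact set of nonzero measures on $[1/\bar\tau,\bar\tau]$. Take $\epsilon=1/K$. From any subsequence, extract one along which $\Pi_n$ converges for every large $K$. Then take a limit point as $K\to\infty$. Equations (\ref{e:global}) and (\ref{e:inv}) prove (d).
\end{proof}

\begin{proof}[Proof of (a) and (b)]
By Lemma \ref{l:un}(d), the support of $\Pi_n$ shrinks to $\lambda_*$ in case (a) and to $1$ in case (b). It remains to show that the mass of $\Pi_n$ is $1+O(\epsilon+1/K)+o(1)$. By Lemma \ref{l:un}(d), (\ref{e:pert}) and (\ref{e:freeze2}), moving faces by $O(t_k/L)$ changes $J$ by only $o(1)$ along dominant sequences.

Cut cells lie in the layer $|\log(\min_kt_k/t_n)|\le2K/L$. Multiply all sides by $e^{5iK/L}$, for $i=1,\dots,i_0$. This maps the layer to $i_0$ disjoint sets of admitted boxes. Along dominant sequences it changes $e^{-J}d\omega$ by a factor $1+o(1)$. By (\ref{e:mass}), cut cells contribute at most $C_K/i_0+o(1)$ to $\Pi_n$ and to $\Lambda_n(u)$. As $i_0$ is arbitrary, they are negligible.

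In a cell that is not cut, $R^+\setminus R^-$ consists of $2d$ disjoint slabs based on the faces of $R^-$, and a remainder. Let $(x,t)$ be any box of the cell and $\nu=nf(x)|t|$. If slab $i$ has width $\delta_i$ and is perpendicular to axis $k$, put $s_i=\nu\delta_i/t_k$. Then $hs_i\asymp K$.

On $R^+$, the quantities $f$, $F_{x'}$, $E(Y^2|x')$ and $E(Y|x')/b$ differ by $o(1)$ from their values at $x$. For the last one when $b\to0$, use (\ref{e:taylor}) at $\tau=1$, (\ref{e:freeze}) and $n^{-\eta\epsilon}=o(b^2)$.

The remainder has expected count $O(b^{-2}/L)$. Its contribution to $Z(b)$ is $o_P(1)$, by Cairoli's inequality for the centered sums of $bY_i$ and Markov's inequality for the sum of $b^2Y_i^2$. The slabs are independent, and each face can be moved separately. Along subsequences, the partial sums across a slab have the same weak limit as $G^{x,b}$, described in the proof of Lemma \ref{l:h}. Since $\hat\tau-\lambda\to0$, uniform integrability and Lemma \ref{l:h} give
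\[
Ee^{\hat\tau Z(b)}\sim\prod_{i=1}^{2d}\cH(s_i)=\{1+O(1/K)\}(\nu h)^{2d}\,|t|^{-2}\prod_{i=1}^{2d}\delta_i .
\]

The product of the $\delta_i$ is the Lebesgue measure of the cell. Moreover $\hat\tau u\sim L$, and $P(G(R^-,b)>u)\sim P(G^{x,b}_\nu>u)$ by Lemma \ref{l:tail}(b). So the mass (\ref{e:Pi}) of the cell equals its contribution to (\ref{e:Lambda}), over the same values of $b$, up to a factor $1+O(1/K)+o(1)$. Sum over cells and use $\Lambda_n(u_n)=1$, Lemma \ref{l:un}(a) and Lemma \ref{l:irr}. Finally let $n\to\infty$, $K\to\infty$ and $\epsilon\to0$ in (\ref{e:global}).
\end{proof}

\begin{proof}[Proof of (c)]
Define
\[
\cJ(a)=\inf_{x,\ b,\ \nu\ge f(x)}\ \max_{1/\bar\tau\le\tau\le\bar\tau}\{\tau a-\nu\kappa_x(\tau)\},\qquad a>0 .
\]
Its difference quotients lie in $[1/\bar\tau,\bar\tau]$. The infimum of $J$ over feasible triples is $\nu_n\cJ(u_n/\nu_n)$, and this is $(1+o(1))L$ by Lemma \ref{l:un}. Hence $u_n/\nu_n\to a_0=\cJ^{-1}(1/c_0)$.

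If $\hat\tau\to\tau$ along a dominant sequence, (\ref{e:pert}) gives
\[
\cJ(a_0+\delta)\le\cJ(a_0)+\tau\delta+C_{c_0}\delta^2
\]
for small $\delta$ of either sign. Suppose that two values of $\tau$ satisfy this inequality. Then $a_0$ is a strict local maximum of $\cJ(a)-qa$ for a rational $q$ between them. A function has only countably many strict local maxima, so this occurs for only countably many $c_0$.

For every other $c_0$, let $\lambda_0$ be the unique such value. Each limit measure in (d) is a positive multiple of the point mass at $\lambda_0$. Taking $r_n$ to be an $e^{-1}$ quantile of $M_n-u_n$ proves (c).
\end{proof}

\begin{proof}[Proof of (e)]
Use the same blocks for all components, and apply the argument for (\ref{e:pois}) to $\bigcup_j\cE_{U,j}$. This event has probability at most $\sum_jP(\cE_{U,j})$. Lemma \ref{l:irr} and (\ref{e:pois}) for each $j$ give the inequality up to $C\epsilon+o(1)$, and $\epsilon$ is arbitrary. The error bounds depend only on the laws of the pairs $(X_i,Y_{ij})$, so they are uniform over the dependence between components.
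\end{proof}

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem \ref{t:zero}]
Apply (\ref{e:cv}) to (\ref{e:Lambda}). When $t_n=0$, the product in (\ref{e:cv}) integrates to $\{\log(nf(x)/\nu)\}^{d-1}/(d-1)!$.

Consider $\Lambda_n(u_n)$ and the left side of (\ref{e:zero}) evaluated at $u_n$. By Lemmas \ref{l:h} and \ref{l:nu}, apart from negligible terms, both have densities in $(x,\log b)$ bounded by $CnL^{3d-5/2}b^2e^{-\lambda u_n}$, with $b\le C$. Since $\lambda_*u_n\sim L$, both may be restricted to $\lambda u_n\le L+\sqrt L$ and $b\ge n^{-\delta_n}$, where $\delta_n\to0$ slowly.

On this set $\lambda u\sim L$, the logarithm above is asymptotic to $L$, and triples with $\nu\sim u/\mu$ are dominant. Lemmas \ref{l:tail} and \ref{l:nu} give
\[
\int_{\rm active}\nu^{2d-2}P(G_\nu>u)\,d\nu\sim\frac{(u/\mu)^{2d-1}}{\lambda u}e^{-\lambda u}
\sim\frac{L^{2d-2}}{(\lambda\mu)^{2d-1}}e^{-\lambda u}.
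\]
So the left side of (\ref{e:zero}) tends to one at $u_n$. Its logarithmic derivative is at most $-\lambda_*$, whwhich gives $\tilde u_n-u_n\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ex}]
(a) By symmetry, $\kappa_x(1)=E[e^{-b^2Y^2/2}\cosh(bY)|x]-1<0$. By compactness and Lemma \ref{l:neg}, $\lambda-1$ is bounded away from zero whenever $b$ is. Put $z=b^2E(Y^2|x)$. As $b\to0$, uniformly in $x$, we have $\kappa_x(1)\sim-k(x)z^2/12$, and $\kappa_x'(\tau)\sim z/2$ for $\tau\to1$. Hence $\lambda-1\sim k(x)z/6$ and $h\sim\mu\sim z/2$. The integral over $b$ in (\ref{e:zero}) is asymptotic to
\[
e^{-u}\int_0^\infty\frac z2\,e^{-uk(x)z/6}\,\frac{dz}{2z}=\frac{3e^{-u}}{2uk(x)} .
\]
Solving (\ref{e:zero}) gives the claim.

(b) The substitution $b\mapsto b\sigma(x)$ removes $x$ from the inner integral in (\ref{e:zero}). We have $\lambda(b)\to1$ as $b\to0$ and $\lambda(b)\to\infty$ as $b\to\infty$. Laplace's method at $b_*$ produces the factor $\{2\pi/(ub_*^2\lambda''(b_*))\}^{1/2}$, where $u\sim L/\lambda_*$. The formula follows.

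(c) Put $\beta^2=\nu b^2E(Y^2|x)/(2u)$. The remainder in (\ref{e:taylor}) is now $O(b^3)$, and $\nu b^3=O(L^{3/2}\nu_n^{-1/2})=o(1)$ on feasible active triples. So
\[
J=\max_\tau u\{\tau-(\tau^2-\tau)\beta^2\}+o(1)=u\cosh^2(\log\beta)+o(1).
\]
Thus $\int_{\rm active}e^{-J}db/b\sim e^{-u}\sqrt{\pi/u}$, and the integral concentrates at $\beta\to1$. There $\nu h\sim u$ and $P(G_\nu>u)\sim e^{-J}/\sqrt{4\pi u}$. It follows that
\[
1=\Lambda_n(u_n)\sim c_nu_n^{2d-1/2}e^{-u_n}/(2\sqrt\pi),
\]
which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:med}]
Under the null, $P(Y_{ij}=1/2|X_i)\le1/2$. Using independent randomization, change some values $-1/2$ to $1/2$ so that each $Y_{ij}$ becomes symmetric given $X_i$. This leaves every $V(R)$ unchanged and does not decrease any $M(R)$.

The modified data satisfy Assumption \ref{a:main} with $k(x)=1$. The law of each pair $(X_i,Y_{ij})$ no longer depends on the null distribution. Put $r=\log d_Y-\log(-\log(1-\alpha))$. By Corollary \ref{c:ex}(a) and the uniform form of Theorem \ref{t:main}(e), the acceptance probability is at least $\exp(-d_Ye^{-r})-o(1)=1-\alpha-o(1)$. If $d_Y=1$ and the inequality binds everywhere, no value is changed, and Theorem \ref{t:main}(a) gives equality in the limit.
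\end{proof}

\section*{References}
{\small\parindent=0pt\parskip=3pt

Andrews, D.W.K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81.

Armstrong, T.B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{J. Econometrics} 181.

Armstrong, T.B. and H.P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{J. Econometrics} 194. arXiv:1212.5729.

Berman, S.M. (1992). \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth.

Breiman, L. (1968). \emph{Probability}. Addison-Wesley.

Cairoli, R. (1970). Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es} IV.

Chan, H.P. (2009). Maxima of moving sums in a Poisson random field. \emph{Adv. Appl. Probab.} 41.

Chan, H.P. and T.L. Lai (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \emph{Ann. Probab.} 34.

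Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34.

de la Pe\~na, V.H., M.J. Klass and T.L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32.

Iglehart, D.L. (1972). Extreme values in the GI/G/1 queue. \emph{Ann. Math. Statist.} 43.

Jiang, T. (2002). Maxima of partial sums indexed by geometrical structures. \emph{Ann. Probab.} 30.

Jing, B.-Y., Q.-M. Shao and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31.

Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. \emph{Stochastic Process. Appl.} 121.

Kabluchko, Z. and Y. Wang (2014). Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Process. Appl.} 124.

Karlin, S. and A. Dembo (1992). Limit distributions of maximal segmental score among Markov-dependent partial sums. \emph{Adv. Appl. Probab.} 24.

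K\"ohne, J. and F. Mies (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.

K\"onig, C., A. Munk and F. Werner (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. \emph{Ann. Statist.} 48.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145.

Shao, Q.-M. (1997). Self-normalized large deviations. \emph{Ann. Probab.} 25.

Sharpnack, J. and E. Arias-Castro (2016). Exact asymptotics for the scan statistic and fast alternatives. \emph{Electron. J. Statist.} 10.

Su, Z.-Y. and Y.-K. Zhao (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

Walther, G. and A. Perry (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. \emph{J. Roy. Statist. Soc. B} 84.

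Wu, W., X. Guo and W.-X. Zhou (2026). Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
}

\end{document}
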